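# Learning Unknown Markov Decision Processes with Polylogarithmic Regret: A Length-Corrected Thompson Sampling Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian regret in an unknown weakly communicating Markov Decision Process (MDP) with average cost and no resets. Ouyang, Gagrani, Nayyar and Jain proved the bound $\tilde O(HS\sqrt{AT})$ for their algorithm TSDE, with $S$ states, $A$ actions, time $T$ and span bound $H$. We propose Length-Corrected Thompson Sampling (LCTS), which assigns an episode length to each model and samples from the posterior divided by that length. Its regret is at most $\tilde O\big(\mathbb E\min\{\sqrt{HSAT},\,\kappa H^2SA\}+HS^2A\big)$, where $\kappa$ is a condition number of the true MDP. The first branch is the minimax rate. The second gives regret $O((\log T\log\log T)^2)$ for every prior and almost every cost function satisfying the span bound. Averaged over costs, the regret is $O(\log^2T)$, and this order is optimal. TSDE cannot achieve these rates, even with a two-point prior. Our bound also extends to priors with unbounded span.

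## 1 Introduction

An agent controls a finite MDP whose transition probabilities were drawn from a known prior. It observes a single trajectory and is compared with the optimal average cost of the true model. It must balance exploration against exploitation. Since the system is never reset, it also pays a transient cost whenever it changes policy.

Optimistic algorithms have determined the worst-case rate of this problem up to logarithms. REGAL [1] has regret $\tilde O(HS\sqrt{AT})$, and the construction in [2] gives the lower bound $\Omega(\sqrt{HSAT})$. The lower bound was matched in [3], and by a tractable algorithm in [4]. Zamir, Zurek and Chen [5] obtain $\tilde O(\sqrt{HSAT}+HS^2A)$ when $H$ is known, with a refinement for transitions of small variance.

Thompson Sampling (TS) [6, 7] instead follows the optimal policy of a model drawn from the posterior. With a finite horizon and resets, Goo and Hong [8] show that it is minimax optimal in leading order under arbitrary priors. Without resets, the algorithm must decide when to resample. Resampling when the data have doubled [9] makes the episode length depend on the sample, which invalidates the usual analysis [10]. TSDE [11] avoids this by letting lengths grow by at most one per episode, and has Bayesian regret $\tilde O(HS\sqrt{AT})$. Other variants add optimism [12] or resample at geometric times [13].

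These bounds grow as $\sqrt T$, yet Bayesian regret in bandits with a regular prior is of order $\log^2T$ [14, 15]. Logarithmic bounds are known for a fixed average cost MDP, but they do not average into such a statement. Those of [16, 17] are asymptotic and concern irreducible or communicating models. That of [2] involves the diameter and the gap in average cost between the best and second best policies. Here the diameter can be infinite, and rarely visited states can make that gap arbitrarily small for every cost function. We know of no earlier polylogarithmic Bayesian bound for general priors on weakly communicating MDPs.

We propose LCTS and prove a finite time bound that takes, model by model, the smaller of the minimax rate and a logarithmic rate. Under the assumptions of [11], it replaces $\sqrt T$ by a polylogarithm for all cost functions outside a null set. A two-state example shows that the algorithm has to change for this to hold.

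Several tools come from earlier work. We use the empirical reference decomposition of [8], together with their idea of controlling the variance of a difference of value functions. Clipping small errors comes from [18], and random episode termination appears in [13]. Bounding a condition number under random costs is the approach of smoothed analysis [19], used for deterministic mean-payoff games in [20]. The new ingredients are the length correction, an antisymmetric comparison of two models (Lemma 5), and a tail bound for the condition number of a stochastic MDP (Lemma 10).

## 2 Problem Formulation

### 2.1 Preliminaries

An MDP has a state space $\mathcal S$ of size $S\ge2$, an action space $\mathcal A$ of size $A\ge2$, a cost $c:\mathcal S\times\mathcal A\to[0,1]$ and a transition kernel $\theta$. For $z=(s,a)$ and $f:\mathcal S\to\mathbb R$, write
$$\theta_z=\theta(\cdot\mid z),\qquad \mathcal D_\theta f(z)=\theta_zf-f(s),\qquad sp(f)=\max f-\min f .$$
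The standard deviation of $f$ under a distribution $p$ is $\mathrm{sd}_p(f)$. We put $x^\pm=\max\{\pm x,0\}$, and $C$ denotes universal constants.

The MDP is weakly communicating if it has a set of states that can all be reached from one another, and all other states are transient under every policy. Its optimal average cost $J(\theta)\in[0,1]$ then does not depend on the initial state, and there is a solution $v_\theta$ of the Bellman equation [21]
$$\min_a\Delta_\theta(s,a)=0\ \text{ for all }s,\qquad\text{where }\ \Delta_\theta=c-J(\theta)+\mathcal D_\theta v_\theta. \tag{1}$$
Fix any measurable choice of a solution with $\min v_\theta=0$ and of a minimizing stationary policy $\pi_\theta$. Let $sp(\theta)=sp(v_\theta)$ and $V_\theta(z)=\mathrm{sd}_{\theta_z}(v_\theta)^2$.

Call $\theta$ *regular* if $\pi_\theta$ has a single recurrent class and
$$\Delta_{\min}(\theta)=\min\{\Delta_\theta(s,a):a\ne\pi_\theta(s)\}>0 .$$
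For regular $\theta$ and $f:\mathcal S\to[-1,1]$, the Poisson equation
$$f(s)-\rho+\mathcal D_\theta u(s,\pi_\theta(s))=0\quad\text{for all }s \tag{2}$$
determines $\rho\in[-1,1]$, and determines $u$ up to a constant. Let $\tau(\theta)$ be the largest value of $sp(u)$ over such $f$. It measures the mixing of the optimal policy only. Since $sp(f)\le2\,sp(u)$, we have $\tau(\theta)\ge1$.

**Definition 1.** The condition number of a regular model is
$$\kappa(\theta)=\tau(\theta)\max\{1/\Delta_{\min}(\theta),\sqrt S\}.$$
For all other models, $\kappa(\theta)=\infty$.

### 2.2 Reinforcement Learning for Weakly Communicating MDPs

The true kernel $\theta_*$ is drawn from a prior $\mu_1$ on weakly communicating kernels. The prior may correlate the rows arbitrarily. The agent knows $\mu_1$, $c$ and the initial state. With $z_t=(s_t,a_t)$, the Bayesian regret of an algorithm $\phi$ is
$$R(T,\phi)=\mathbb E\sum_{t=1}^T\big[c(z_t)-J(\theta_*)\big].$$
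The following assumption is the one made in [11]. We take $H\ge1$ throughout, and impose the assumption only where stated.

**Assumption 1.** $sp(\theta_*)\le H$ almost surely.

## 3 Length-Corrected Thompson Sampling

Let $\mu_t$ be the posterior at time $t$, and let $N_t(z)$ count the visits to $z$ before time $t$. Episode $k$ starts at time $t_k$ and has length $T_k=t_{k+1}-t_k$. Put
$$\iota_t=4\log(2SAt),\qquad \beta_k(z)=\frac{\iota_{t_k}}{\max\{1,N_{t_k}(z)\}},\qquad \lambda_k(z)=\min\{1,256S\beta_k(z)\}.$$
During episode $k$, each step at $z$ sets off an *alarm* with probability $\lambda_k(z)$, using an independent coin.

For a model $\theta$, consider running $\pi_\theta$ in $\theta$ from $s_{t_k}$ with these alarms. Let $\sigma$ be the number of steps up to and including the first alarm. The *forecast length* of $\theta$ is the median
$$L_k(\theta)=\min\{n:\mathbb P_\theta(\sigma\le n)\ge1/2\}.$$
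It can be computed from powers of an $S\times S$ substochastic matrix. Since $\lambda_k\ge1/t_k$, we have $1\le L_k(\theta)\le t_k$.

**Algorithm 1: Length-Corrected Thompson Sampling (LCTS)**

Input: $\mu_1$. Set $t_1=1$. For episodes $k=1,2,\dots$:

1. Draw $\theta\sim\mu_{t_k}$ and accept it with probability $1/L_k(\theta)$. Repeat until a draw is accepted.
2. Call the accepted model $\theta_k$, and set $\ell_k=L_k(\theta_k)$.
3. Follow $\pi_{\theta_k}$ until a step sets off an alarm or $\ell_k$ steps have been taken.
4. Update the counts and the posterior.

A model with a long forecast is selected less often but is followed for longer. Step 1 makes these two effects cancel.

**Remark 1.** LCTS does not take $T$, $H$ or $\kappa$ as input.

### 3.1 Main Result

Write $\Lambda=\log(2SAT)$.

**Theorem 1.** For every prior on weakly communicating kernels, every $T\ge1$ and every $H\ge1$,
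$$R(T,\mathrm{LCTS})\le C\,\mathbb E\Big[\min\Big\{\sqrt{H_*SAT\Lambda},\ \kappa(\theta_*)H_*^2SA\Lambda\Big\}\Big]+CHS^2A\Lambda^2+9T\,\mathbb P\big(sp(\theta_*)>H\big),$$
where $H_*=1+\min\{sp(\theta_*),H\}$.

Section 4 contains the proof.

**Corollary 1.**

(a) Under Assumption 1,
$$R(T,\mathrm{LCTS})\le C\min\big\{\sqrt{HSAT\Lambda},\ \mathbb E[\kappa(\theta_*)]H^2SA\Lambda\big\}+CHS^2A\Lambda^2.$$

(b) If only $\bar H=1+\mathbb E[sp(\theta_*)]$ is finite, then $R(T,\mathrm{LCTS})\le CS\Lambda\sqrt{\bar HAT}$.

*Proof.* Part (a) is immediate. For (b), take $H=\sqrt{\bar HT}/(S\Lambda\sqrt A)$ and use Markov's inequality. If this value is below one, the claim follows from $R\le T$. ∎

**Remark 2.** The first branch of (a) improves the leading term of [11, Theorem 1] by $\sqrt{HS}$ and matches the worst-case bound of [5], including its lower order term. The second branch goes beyond both. Up to logarithms, part (b) improves [11] at every $T$, and it replaces the largest span by the mean span.

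### 3.2 Almost Every Cost Function

The expectation $\mathbb E[\kappa(\theta_*)]$ may be infinite. The next result needs no condition on gaps, mixing or smoothness of the prior. Write $R_c$ for the regret when the known cost is $c$.

**Theorem 2.** Fix any prior on weakly communicating kernels. Let $\mathcal K_H\subseteq[0,1]^{SA}$ be the set of costs for which Assumption 1 holds.

(a) For Lebesgue almost every $c\in\mathcal K_H$,
$$R_c(T,\mathrm{LCTS})=O\big((\log T\,\log\log T)^2\big),$$
with a constant that may depend on $c$ and the prior.

(b) If the entries of $c$ are independent, with densities on $[0,1]$ bounded by $\nu$, then for every $T$,
$$\mathbb E_c\big[R_c(T,\mathrm{LCTS})^+\,\mathbf 1\{c\in\mathcal K_H\}\big]\le C\nu^2H^3S^4A^3\Lambda^2 .$$

The proof is in Appendix C. If the prior is supported on MDPs of diameter at most $H$, then $\mathcal K_H$ is the whole cube.

## 4 Analysis

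Let $\mathcal F_k$ contain everything observed or drawn before episode $k$. Let $\mathbb E_k$ denote expectation given $\mathcal F_k$, $\theta_*$ and $\theta_k$. We write $\sum_{t\in k}$ for a sum over the steps of episode $k$, and put $K_T=\max\{k:t_k\le T\}$. The last episode is counted in full. Since $T_k\le t_k$, all steps of episodes $k\le K_T$ occur before time $2T$.

For any function $f$ determined by $(\mathcal F_k,\theta_*,\theta_k)$, optional stopping gives
$$\mathbb E_k\sum_{t\in k}\mathcal D_{\theta_*}f(z_t)=\mathbb E_kf(s_{t_{k+1}})-f(s_{t_k})\le sp(f). \tag{3}$$

### 4.1 Sampling Identity and Confidence Sets

The usual TS identity [7] holds for LCTS after weighting by the forecast length.

**Lemma 1.** For every nonnegative measurable $f$, which may depend on $\mathcal F_k$,
$$\mathbb E[\ell_kf(\theta_*,\theta_k)\mid\mathcal F_k]=\mathbb E[\ell_kf(\theta_k,\theta_*)\mid\mathcal F_k].$$

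*Proof.* Given $\mathcal F_k$, the models $\theta_*$ and $\theta_k$ are independent. Their laws are $\mu_{t_k}$ and $\mu_{t_k}(d\theta)/(Z_kL_k(\theta))$, where $Z_k=\int L_k^{-1}d\mu_{t_k}$. Both sides therefore equal $Z_k^{-1}\iint f\,d\mu_{t_k}d\mu_{t_k}$. ∎

At time $t$, let $\hat\theta_z$ be the empirical distribution of the transitions observed from $z$. Let $B_t$ be the set of models $\theta$ such that, whenever $N_t(z)\ge1$,
$$|(\hat\theta_z-\theta_z)f|\le\sqrt{2\beta}\;\mathrm{sd}_{\theta_z}(f)+\beta\,sp(f),\qquad\beta=\iota_t/N_t(z), \tag{4}$$
both for $f=v_\theta$ and for the indicator $f$ of each state.

**Lemma 2.** We have $\mathbb P(\theta_*\notin B_t)\le t^{-3}$. If $\theta\in B_{t_k}$ and $\lambda_k(z)<1$, then
$$\big\|\sqrt{\theta_z}-\sqrt{\hat\theta_z}\big\|_2\le\sqrt{\lambda_k(z)}/8 .$$

*Proof.* Given $\theta_*$, the successive transitions from $z$ can be generated as an i.i.d. sequence. By Bernstein's inequality, (4) fails with probability at most $2e^{-\iota_t}$ for a fixed pair, function and sample size. A union bound gives $2(S+1)SAt\,e^{-\iota_t}\le t^{-3}$.

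Next, $\lambda_k(z)<1$ implies $N_{t_k}(z)\ge1$. Let $p$ and $\hat p$ be corresponding entries of $\theta_z$ and $\hat\theta_z$, and let $x=|\sqrt{\hat p}-\sqrt p|$. If $x>2\sqrt\beta$, then (4) gives
$$x=\frac{|\hat p-p|}{\sqrt{\hat p}+\sqrt p}\le\sqrt{2\beta}+\frac\beta x<2\sqrt\beta,$$
a contradiction. The squared norm is thus at most $4S\beta=\lambda_k(z)/64$. ∎

Let $\mathcal C_k$ be the event that both $\theta_*$ and $\theta_k$ lie in $B_{t_k}$. Lemmas 1 and 2, with $\ell_k\le t_k$, give
$$\mathbb E\sum_k\ell_k\mathbf 1_{\mathcal C_k^c}\le2\,\mathbb E\sum_k\ell_k\mathbf 1\{\theta_*\notin B_{t_k}\}\le2\sum_{t\ge1}t^{-2}\le4. \tag{5}$$

### 4.2 Number of Episodes

We first show that the forecast made in the sampled model remains useful in the true model.

**Lemma 3.** On $\mathcal C_k$,
$$\mathbb E_kT_k\ge\frac{\ell_k}4\qquad\text{and}\qquad\frac14\le\mathbb E_k\sum_{t\in k}\lambda_k(z_t)\le1 .$$

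*Proof.* Run $\pi_{\theta_k}$ from $s$ for $n$ steps. Record the states and alarms, stopping at the first alarm and omitting the state that follows it. Let $\alpha_n(s)=\sum_\omega\sqrt{p(\omega)q(\omega)}$, where $p$ and $q$ are the laws of this record under $\theta_*$ and $\theta_k$. With $z=(s,\pi_{\theta_k}(s))$ and $\lambda=\lambda_k(z)$, we have $\alpha_0=1$ and
$$\alpha_{n+1}(s)=\lambda+(1-\lambda)\sum_y\sqrt{\theta_*(y\mid z)\theta_k(y\mid z)}\;\alpha_n(y).$$
If $\lambda<1$, Lemma 2 shows that the square roots sum to at least $1-\lambda/32$. Since
$$\lambda+(1-\lambda)(1-\lambda/32)\tfrac{31}{32}\ge\tfrac{31}{32},$$
induction gives $\alpha_n\ge31/32$. The total variation distance between the two laws is therefore at most $\sqrt{1-\alpha_n^2}\le1/4$.

Under $\theta_k$, each of the events $\{\sigma\ge\ell_k\}$ and $\{\sigma\le\ell_k\}$ has probability at least $1/2$. Under $\theta_*$, each has probability at least $1/4$. The first event implies $T_k=\ell_k$. The probability of the second equals the expected number of alarms in the episode, which is $\mathbb E_k\sum_{t\in k}\lambda_k(z_t)$. ∎

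**Lemma 4.** $\mathbb E[K_T]\le CS^2A\Lambda^2$.

*Proof.* By (5) and Lemma 3,
$$\mathbb E[K_T]\le4+4\,\mathbb E\sum_{k\le K_T}\sum_{t\in k}\lambda_k(z_t).$$
Lemma 9 in Appendix A bounds the last expectation by $2+SA\sum_{j\le2T}512S\iota_T/j$. ∎

**Remark 3.** LCTS rarely changes policy, but it examines many candidates. Episode $k$ uses $1/Z_k=\mathbb E[\ell_k\mid\mathcal F_k]$ draws on average, and each draw requires solving one MDP. By (5) and Lemma 3, the expected number of draws up to time $T$ is at most $8T+4$.

### 4.3 Regret Bound

Fix $H\ge1$. Put $r(\theta)=1/(6\kappa(\theta))$, which is zero for irregular models, and
$$b_k(z,\theta)=\min\Big\{H,\ \Big(4\sqrt{\beta_k(z)(1+V_\theta(z))}-r(\theta)\Big)^+\Big\}.$$
For a regular model, this confidence width vanishes once $z$ has been visited often enough.

Standard TS proofs cancel the term $J(\theta_k)-J(\theta_*)$. We cancel a different antisymmetric term, which also absorbs all estimation errors smaller than $r$.

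**Lemma 5.** Fix $\mathcal F_k$. To each pair $\theta,\theta'\in B_{t_k}$ with spans at most $H$, one can measurably assign a number $\gamma=\gamma(\theta,\theta')$ and a function $\psi:\mathcal S\to[0,5H]$ such that $\gamma(\theta',\theta)=-\gamma(\theta,\theta')$ and, for every $z=(s,\pi_{\theta'}(s))$,
$$\tfrac12\Delta_\theta(z)+\gamma^-\le2\gamma^++\mathcal D_\theta\psi(z)+2b_k(z,\theta)+56H\lambda_k(z). \tag{6}$$

*Proof.* Label the two models $P$ and $Q$ so that $r(P)\ge r(Q)$, breaking ties lexicographically. The labels do not depend on the order of the pair. Let $r=r(P)$, so that $r\ge r(\theta)$.

*Step 1: small errors act as a change of cost.* Let $e(z)=(Q_z-P_z)v_Q$, and let $\bar e(z)$ be its projection onto $[-r,r]$. If $r>0$, let $(\rho,u)$ solve the Poisson equation (2) for $P$ with $f(s)=\bar e(s,\pi_P(s))$. Then
$$|\rho|\le r,\qquad sp(u)\le\tau(P)r=\tfrac16\min\{\Delta_{\min}(P),S^{-1/2}\}.$$
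If $r=0$, take $\rho=0$ and $u=0$. Define
$$G=\Delta_P+\bar e-\rho+\mathcal D_Pu .$$
The function $G$ vanishes on the actions of $\pi_P$. If $r>0$, then $|G-\Delta_P|\le2r+\tau(P)r\le\Delta_{\min}(P)/2$. In both cases, $G\ge\Delta_P/2$ everywhere.

Set $w=v_P+u-v_Q$ and $\gamma_0=J(Q)-J(P)-\rho$. Then $sp(w)\le3H$. The two Bellman equations, together with $\mathcal D_Pv_Q=\mathcal D_Qv_Q-e$, give
$$\mathcal D_Pw=G-\Delta_Q-\gamma_0+(e-\bar e). \tag{7}$$

*Step 2: one identity serves both orders.* If $(\theta,\theta')=(P,Q)$, put $(d,\gamma)=(w,\gamma_0)$. If $(\theta,\theta')=(Q,P)$, put $(d,\gamma)=(-w,-\gamma_0)$. Since $\gamma_0=0$ when $P=Q$, the number $\gamma$ is antisymmetric.

Let $z=(s,\pi_{\theta'}(s))$. In the first case, $\Delta_Q(z)=0$. In the second, $G(z)=0$ and $\mathcal D_Qw(z)=\mathcal D_Pw(z)+(Q_z-P_z)w$. In both cases (7) yields
$$\mathcal D_\theta d(z)\ge\tfrac12\Delta_\theta(z)-\gamma-\xi,\qquad \xi=(|e(z)|-r)^++|(Q_z-P_z)w|. \tag{8}$$

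*Step 3: the remaining error.* Abbreviate $\lambda=\lambda_k(z)$, $\beta=\beta_k(z)$, $V=V_\theta(z)$ and $\mathrm{sd}=\mathrm{sd}_{\theta_z}$. We claim that
$$\xi\le b_k(z,\theta)+28H\lambda+\frac{\mathrm{sd}(w)^2}{12H}. \tag{9}$$
If $\lambda=1$, this follows from $\xi\le4H$. Suppose $\lambda<1$, so that $\beta=\lambda/(256S)\le\lambda/512$.

For distributions $p,q$ with $h=\|\sqrt q-\sqrt p\|_2$, and any function $f$,
$$|(q-p)f|\le2h\,\mathrm{sd}_p(f)+h^2sp(f),\qquad \mathrm{sd}_q(f)\le\mathrm{sd}_p(f)+h\,sp(f).$$
For the first inequality, center $f$ at $pf$, write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$, and apply Cauchy–Schwarz. The second is the triangle inequality for $\|\sqrt q\,(f-pf)\|_2$.

By Lemma 2, each of $P_z,Q_z,\hat\theta_z$ has $h\le\sqrt\lambda/4$ relative to $\theta_z$. For any $q,q'$ among these three,
$$|(q-q')f|\le\sqrt\lambda\,\mathrm{sd}(f)+\tfrac\lambda8sp(f),\qquad\mathrm{sd}_q(f)\le\mathrm{sd}(f)+\tfrac{\sqrt\lambda}4sp(f). \tag{10}$$

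Let $\delta=v_Q-v_P=u-w$. Following [8], write
$$e(z)=(Q_z-\hat\theta_z)v_Q+(\hat\theta_z-P_z)v_P+(\hat\theta_z-P_z)\delta .$$
By (10), both $\mathrm{sd}_{Q_z}(v_Q)$ and $\mathrm{sd}_{P_z}(v_P)$ are at most $\sqrt V+\mathrm{sd}(\delta)+\sqrt\lambda H/4$. Apply (4) to the first two terms and (10) to the third. Since $\sqrt{8\beta}\le\sqrt\lambda/8$ and $sp(\delta)\le 2H$,
$$|e(z)|\le\sqrt{8\beta V}+\tfrac98\sqrt\lambda\,\mathrm{sd}(\delta)+\tfrac12H\lambda .$$
Moreover, $\mathrm{sd}(\delta)\le\mathrm{sd}(w)+1/(12\sqrt S)$ and $\sqrt{8V}+3/2\le4\sqrt{1+V}$. Hence
$$|e(z)|\le4\sqrt{\beta(1+V)}+\tfrac98\sqrt\lambda\,\mathrm{sd}(w)+\tfrac12H\lambda .$$
The first term is at most $H$, because $V\le H^2/4$ and $\beta\le1/512$. Using $r\ge r(\theta)$, and applying (10) to $(Q_z-P_z)w$, we get
$$\xi\le b_k(z,\theta)+3\sqrt\lambda\,\mathrm{sd}(w)+H\lambda .$$
Now (9) follows from $3\sqrt\lambda\,x\le x^2/(12H)+27H\lambda$.

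*Step 4: absorbing the variance.* Shift $d$ so that it takes values in $[0,3H]$, and put $\psi=d+d^2/(6H)$. With $m=1+d(s)/(3H)\in[1,2]$,
$$\mathcal D_\theta\psi(z)=m\,\mathcal D_\theta d(z)+\frac{\theta_z(d-d(s))^2}{6H}\ge m\,\mathcal D_\theta d(z)+\frac{\mathrm{sd}(w)^2}{6H}.$$
Substituting (8) and (9), and using $-m\gamma\ge\gamma^--2\gamma^+$, gives (6). ∎

We now decompose the regret. Define
$$\mathcal H=\{sp(\theta_*)\le H\},\qquad\mathcal E_k=\mathcal C_k\cap\mathcal H\cap\{sp(\theta_k)\le H\},\qquad X_k=\mathbb E_k\sum_{t\in k}\Delta_{\theta_*}(z_t).$$
The events $\mathcal C_k$ and $\mathcal E_k$ are symmetric in $\theta_*$ and $\theta_k$. On $\mathcal H$, sum (1) over $t\le T$, telescope in expectation, and use $\Delta_{\theta_*}\ge0$ to complete the last episode. This gives
$$R(T,\mathrm{LCTS})\le T\,\mathbb P(\mathcal H^c)+H+R_0+R_1, \tag{11}$$
where
$$R_0=\mathbb E\sum_{k\le K_T}X_k\mathbf 1_{\mathcal H\setminus\mathcal E_k},\qquad R_1=\mathbb E\sum_{k\le K_T}X_k\mathbf 1_{\mathcal E_k}.$$
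We also need the accumulated width
$$R_2=\mathbb E\Big[\mathbf 1_{\mathcal H}\sum_{k\le K_T}\sum_{t\in k}b_k(z_t,\theta_*)\Big].$$
The event $\{k\le K_T\}$ belongs to $\mathcal F_k$, so Lemma 1 applies term by term to sums over $k\le K_T$.

**Lemma 6.** $R_0\le H\,\mathbb E[K_T]+4+8T\,\mathbb P(\mathcal H^c)$.

*Proof.* On $\mathcal H$, (1) and (3) give $X_k\le\ell_k+H$. In view of (5), it remains to bound the lengths on $\mathcal C_k\cap\{sp(\theta_k)>H\}$. By Lemmas 1 and 3,
$$\mathbb E\sum_{k\le K_T}\ell_k\mathbf 1_{\mathcal C_k}\mathbf 1\{sp(\theta_k)>H\}=\mathbb E\sum_{k\le K_T}\ell_k\mathbf 1_{\mathcal C_k}\mathbf 1_{\mathcal H^c}\le4\,\mathbb E\Big[\mathbf 1_{\mathcal H^c}\sum_{k\le K_T}T_k\Big]\le8T\,\mathbb P(\mathcal H^c).\qquad∎$$

**Lemma 7.** $R_1\le36R_2+CH\,\mathbb E[K_T]$.

*Proof.* On $\mathcal E_k$, put $\gamma_k=\gamma(\theta_*,\theta_k)$ and $F_k=2\,\mathbb E_k\sum_{t\in k}b_k(z_t,\theta_*)+61H$. Sum (6) over the episode, and apply (3) and Lemma 3:
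$$\tfrac12X_k+\gamma_k^-\,\mathbb E_kT_k\le2\gamma_k^+\ell_k+F_k .$$
In particular, $X_k\le4\gamma_k^+\ell_k+2F_k$.

When $\gamma_k<0$, the right side of the display is just $F_k$. Since $X_k\ge0$ and $\mathbb E_kT_k\ge\ell_k/4$, it follows that $\gamma_k^-\ell_k\le4F_k$ throughout $\mathcal E_k$. Lemma 1 and antisymmetry now give
$$\mathbb E[\ell_k\gamma_k^+\mathbf 1_{\mathcal E_k}\mid\mathcal F_k]=\mathbb E[\ell_k\gamma_k^-\mathbf 1_{\mathcal E_k}\mid\mathcal F_k]\le4\,\mathbb E[F_k\mathbf 1_{\mathcal E_k}\mid\mathcal F_k].$$
Hence $R_1\le18\,\mathbb E\sum_{k\le K_T}F_k\mathbf 1_{\mathcal E_k}$, which implies the claim. ∎

**Lemma 8.**
$$R_2\le C\,\mathbb E\min\big\{\sqrt{H_*SAT\Lambda},\ \kappa(\theta_*)H_*^2SA\Lambda\big\}+CH\sqrt{SA\Lambda}.$$

The proof is a summation over visit counts and is given in Appendix B.

*Proof of Theorem 1.* Insert Lemmas 6, 7 and 8 into (11), and bound $\mathbb E[K_T]$ by Lemma 4. ∎

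## 5 A Two-State Example

We use one family of MDPs to test the sharpness of Theorem 2 and to compare LCTS with TSDE. The states are $0,1$ and the actions are $1,2$. From either state, action 1 leads to state 1 with probability $1/2$, and action 2 does so with an unknown probability $p$. The cost is any function in the box
$$0\le c(0,a)\le\tfrac1{20},\qquad\tfrac{19}{20}\le c(1,a)\le1\qquad(a=1,2).$$
These MDPs are communicating. Applying $\Delta_\theta(s,1)\ge0$ at a maximizer of $v_\theta$ shows that their span is at most 2.

**Theorem 3.** The following hold for every cost in the box.

(a) If $p$ is uniform on $[1/4,3/4]$, every algorithm has regret $\Omega(\log^2T)$, with universal constants.

(b) If $p$ is uniform on $\{1/4,1\}$, then $R(T,\mathrm{LCTS})=O(\log^2T)$, whereas for infinitely many $T$,
$$R(T,\mathrm{TSDE})\ge\frac{\sqrt T}{12(\log_2T)^2}-2 .$$

The proof is in Appendix D. The box has positive measure, so Theorem 2(b) has the optimal order in $T$, and Theorem 2(a) is optimal up to $(\log\log T)^2$. Part (b) shows that neither statement holds for TSDE. That algorithm makes only $\tilde O(\sqrt T)$ draws, so it can overlook a true model whose posterior probability is near $T^{-1/2}$.

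## 6 Conclusion

Dividing the posterior by a forecast of episode length preserves the symmetry of Thompson Sampling while allowing very few policy changes. The resulting algorithm has the minimax leading term. For every prior, it also has polylogarithmic regret for almost every cost satisfying the span bound.

The guarantees are Bayesian and assume exact sampling and planning. We have not optimized the numerical constants or the polynomial in Theorem 2(b), and we have not evaluated LCTS empirically. Whether the iterated logarithm in Theorem 2(a) can be removed is left open.

## A Bound on sums over visits

**Lemma 9.** For each $z$, let $g(z,\cdot):(0,\infty)\to[0,M]$ be nondecreasing. The function $g$ may depend on $\theta_*$. Then
$$\mathbb E\Big[\sum_{k\le K_T}\sum_{t\in k}g(z_t,\beta_k(z_t))\,\Big|\,\theta_*\Big]\le2M+\mathbb E\Big[\sum_z\sum_{j=1}^{N_{2T}(z)}g(z,2\iota_T/j)\,\Big|\,\theta_*\Big].$$

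*Proof.* Say that episode $k$ *overruns* if it visits some $z$ more than $n_k(z)=\max\{1,N_{t_k}(z)\}$ times. This requires $n_k(z)$ visits to $z$ without an alarm, which is impossible when $\lambda_k(z)=1$. Given $(\mathcal F_k,\theta_*,\theta_k)$, an overrun therefore has probability at most $SAe^{-256S\iota_{t_k}}\le t_k^{-3}$. Since $T_k\le t_k$, such episodes contribute at most $M\sum_tt^{-2}\le2M$ in expectation.

If the $j$th visit to $z$ occurs in an episode $k\le K_T$ that does not overrun, then $j\le2n_k(z)$, and so $\beta_k(z)\le2\iota_T/j$. All these visits occur before time $2T$. ∎

## B Proof of Lemma 8

Condition on $\theta_*$ in the event $\mathcal H$, and omit it from the notation. Put $\alpha_z=32\iota_T(1+V(z))$. By Lemma 9, the conditional expectation of the accumulated width is at most $2H+\mathbb E[W]$, where
$$W=\sum_z\sum_{j=1}^{N_{2T}(z)}\Big(\sqrt{\alpha_z/j}-r\Big)^+\le2\sum_z\sqrt{\alpha_z\min\{N_{2T}(z),\,\alpha_z/r^2\}} .$$
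Since $1+V(z)\le H_*^2$, the second entry of the minimum gives $W\le C\kappa H_*^2SA\Lambda$. The first entry and Cauchy–Schwarz give
$$W\le2\Big(32\,\iota_TSA\sum_{t<2T}(1+V(z_t))\Big)^{1/2}.$$
By (1), $v(s)-\theta_zv=c(z)-J-\Delta(z)\le1$. Hence
$$V(z)=\mathcal D(v^2)(z)+(v(s)+\theta_zv)(v(s)-\theta_zv)\le\mathcal D(v^2)(z)+2\,sp(v).$$
Telescoping yields $\mathbb E\sum_{t<2T}(1+V(z_t))\le4TH_*+H^2$. By Jensen's inequality,
$$\mathbb E[W]\le C\sqrt{H_*SAT\Lambda}+CH\sqrt{SA\Lambda}.$$
Take the smaller of the two bounds for each $\theta_*$, and then average over the prior. ∎

## C Proof of Theorem 2

**Lemma 10.** Fix a weakly communicating kernel $\theta$, and let $c$ be random as in Theorem 2(b). For every $x>0$,
$$\mathbb P_c\big(sp(\theta)\le H,\ \kappa(\theta)>x\big)\le\frac{4\nu^2HS^3A^2}x .$$

*Proof.* We omit $\theta$ from the notation.

*Step 1: almost every cost is regular.* Let $\pi$ be a policy with a single recurrent class. Its average cost $J_\pi$ and its bias $v_\pi$, taken modulo constants, are linear functions of the costs $c(s,\pi(s))$. Define the open convex cone
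$$U_\pi=\{c\in\mathbb R^{SA}:\ (c-J_\pi+\mathcal Dv_\pi)(s,a)>0\text{ whenever }a\ne\pi(s)\},$$
and let $U=\bigcup_\pi U_\pi$. On $U_\pi$, the pair $(J_\pi,v_\pi)$ solves (1).

If a policy minimizing (1) has two recurrent classes, both have average cost $J$. This is a nontrivial linear equation in $c$, because their stationary distributions have disjoint supports. If it has one recurrent class, then the chosen solution of (1) is its bias, and a zero gap at an unused pair $z$ is a linear equation in which $c(z)$ has coefficient one. So, outside finitely many hyperplanes, the model is regular and $c\in U_\pi$ for the selected policy $\pi$.

*Step 2: monotonicity.* Let $c\in U_\pi$ and $c'\in U_{\pi'}$ agree except at $(s_0,a_0)$, where $c'\ge c$. Use primes for the quantities of $c'$, and note that $J'\ge J$. We claim that $f=v'-v$ is maximal at $s_0$.

Suppose not. At any maximizer $s$ of $f$,
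$$0\le\Delta'(s,\pi(s))=\mathcal Df(s,\pi(s))-(J'-J)\le0 .$$
Thus $J'=J$, $\pi'(s)=\pi(s)$, and the set of maximizers is closed under $\pi'$. For every state $s$ and $z=(s,\pi'(s))$, we then have
$$\mathcal Df(z)=-\Delta(z)-(c'(z)-c(z))\le0 .$$
So the set of minimizers is also closed under $\pi'$. Both sets contain the unique recurrent class of $\pi'$. Hence $f$ is constant, a contradiction.

Taking $c'=c$ and varying $s_0$ shows that $v'-v$ is constant, so the cones are disjoint. The claim also shows that
$$\Phi_s(c)=\sum_y\big(v(s)-v(y)\big)$$
is nondecreasing on $U$ in each coordinate $c(s,a)$.

*Step 3: the mean of $\tau$.* On $U_\pi$, let $u_s$ solve the Poisson equation of $\pi$ for the indicator of $s$. It is the derivative of $v$ with respect to $c(s,\pi(s))$, so by Step 2 it is maximal at $s$. The derivatives with respect to unused pairs vanish. Therefore
$$\tau\le\sum_ssp(u_s)\le\sum_s\sum_y\big(u_s(s)-u_s(y)\big)=\sum_{s,a}\frac{\partial\Phi_s}{\partial c(s,a)}. \tag{12}$$

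A line in the direction of $c(s,a)$ meets $U$ in finitely many intervals. The function $\Phi_s$ is affine on each and nondecreasing on their union. Also, $sp(v)\le H$ implies $|\Phi_s|\le SH$. The integral of its derivative over the part of the line in $U$ where $sp(v)\le H$ is thus at most $2SH$.

Let $Y(c)=\tau\,\mathbf 1\{c\in U,\ sp(v)\le H\}$. Integrating each term of (12) in its own coordinate first gives
$$\mathbb E_cY\le2\nu HS^2A. \tag{13}$$

*Step 4: small gaps.* Fix $z$, and let $c^z$ be $c$ with its entry at $z$ raised to 1. Put $Y_z=Y(c^z)$ if $c^z\in U_\pi$ for a policy $\pi$ that does not use $z$, and put $Y_z=0$ otherwise. Then $Y_z$ is independent of $c(z)$. It also obeys (13), because the term for $z$ in (12) vanishes wherever $Y_z>0$.

Suppose that $c\in U_\pi$, that $sp(v)\le H$, and that $\pi$ does not use $z$. Raising $c(z)$ changes none of $\pi,J,v,\tau$. Hence $Y_z=\tau$ and $\Delta(z)=c(z)-y_z$, where $y_z$ is determined by $c^z$. The inequality $\Delta(z)<\tau/x$ then confines $c(z)$ to the interval $(y_z,\,y_z+Y_z/x)$. This has probability at most $\nu\,\mathbb E_c[Y_z]/x$.

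Finally, for a regular model, $\kappa>x$ requires either $\tau\sqrt S>x$ or $\Delta(z)<\tau/x$ for an unused $z$. The probability in the lemma is therefore at most $(\sqrt S+\nu SA)\,2\nu HS^2A/x$. The claim follows since $\nu\ge1$. ∎

To prove Theorem 2, define
$$\Gamma_T(c)=\int\min\{\kappa(\theta),T\}\,\mathbf 1\{sp(\theta)\le H\}\,\mu_1(d\theta).$$
For $c\in\mathcal K_H$, Theorem 1 implies
$$R_c(T,\mathrm{LCTS})\le CH^2SA\Lambda\,\Gamma_T(c)+CHS^2A\Lambda^2 .$$
Integrating the tail bound of Lemma 10 and applying Fubini's theorem gives
$$\mathbb E_c\Gamma_T\le1+4\nu^2HS^3A^2\log T .$$
This proves (b).

For (a), take $c$ uniform on the cube and let $n_j=2^{2^j}$. Markov's inequality gives $\mathbb P_c(\Gamma_{n_j}>j^22^j)=O(j^{-2})$. By the Borel–Cantelli lemma and monotonicity in $T$, almost every $c$ satisfies $\Gamma_T(c)=O(\log T\,(\log\log T)^2)$. ∎

## D Proof of Theorem 3

By (1), the regret under each value of $p$ is at least $\mathbb E_p\sum_{t\le T}\Delta_p(z_t)-2$.

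The policy that always uses action 1 has average cost $J_1=(c(0,1)+c(1,1))/2$ and bias $u(s)=c(s,1)$. Averaging (1) over its stationary distribution gives
$$\tfrac12\big(\Delta_p(0,1)+\Delta_p(1,1)\big)=J_1-J(p). \tag{14}$$
With $\eta=c(1,1)-c(0,1)\ge0.9$, direct calculation gives
$$(c-J_1+\mathcal D_pu)(s,2)=\eta(p-p_s),\qquad p_s=\frac12+\frac{c(s,1)-c(s,2)}\eta\in\Big[\frac49,\frac59\Big].$$
Let $\bar p=\max_sp_s$. For $p>\bar p$, the pair $(J_1,u)$ solves (1). By (14), the solution is unique up to a constant. Hence $\Delta_p(s,2)\ge0.9(p-\bar p)$ in both states.

*Part (a).* Take $\epsilon\in[T^{-1/4},1/8]$ and $p_\pm=\bar p\pm\epsilon$. Both values lie in $[1/4,3/4]$. Under $p_-$, using action 2 only at a state attaining $\bar p$ has average cost at most $J_1-0.9\epsilon/4$. By (14), some state $\bar s$ has $\Delta_{p_-}(\bar s,1)\ge\epsilon/5$.

Let $n$ be the expected number of uses of action 2 up to time $T$ under $p_+$. By the chain rule, the Kullback–Leibler divergence between the two laws of the history is at most
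$$n\,\frac{(2\epsilon)^2}{p_-(1-p_-)}\le22\epsilon^2n .$$
The Bretagnolle–Huber inequality [22, Theorem 14.2] states that $\sum_\omega\min\{P(\omega),Q(\omega)\}\ge\frac12e^{-\mathrm{KL}(P,Q)}$. Apply it to the history just before $s_t$ is drawn. Under both models, $s_t=\bar s$ then has conditional probability at least $1/4$. Given the history, the algorithm chooses $a_t$ by the same rule in both. For $2\le t\le T$, it follows that
$$\mathbb P_{p_+}\big(z_t=(\bar s,2)\big)+\mathbb P_{p_-}\big(z_t=(\bar s,1)\big)\ge\tfrac18e^{-22\epsilon^2n}.$$
The expected accumulated gaps under $p_+$ and $p_-$ therefore sum to at least
$$\max\Big\{0.9\,\epsilon n,\ \frac{\epsilon(T-1)}{40}e^{-22\epsilon^2n}\Big\}\ge\frac{\log T}{C\epsilon}.$$
For the last inequality, use the first entry if $22\epsilon^2n\ge\frac14\log T$. Otherwise use the second entry and $\epsilon^2\ge T^{-1/2}$. Integrating over $\epsilon\in[T^{-1/4},1/8]$ gives $\Omega(\log^2T)$.

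*Part (b).* For $p=1$, action 2 has gap at least $0.4$ in both states. For $p=1/4$, the function $c(\cdot,2)$ solves (1), action 2 is optimal, and action 1 has gap at least $0.9/4-1/20>1/6$. This solution is again unique up to a constant, because the optimal chain is irreducible. Both models have $\tau=2$ and $\kappa\le12$. Corollary 1(a) gives the bound for LCTS.

We use two properties of TSDE. It follows the optimal policy of one posterior draw during each finite episode. Its number of episodes up to time $T$ is at most $C\sqrt{SAT\log(2T)}$ on every trajectory [11, Lemma 1].

Let $m_t$ be the posterior probability of $p=1/4$. Under $p=1$, we have $m_t=1/(1+4^{n_t})$, where $n_t$ counts the earlier uses of action 2. Thus $m_t$ is nonincreasing and at most $1/2$. Under $p=1$, the expected total number of episodes that draw $p=1/4$ is at most
$$C\sum_{j\ge0}\sqrt{(j+1)2^j}\;\mathbb E_{p=1}[m_{2^j}].$$

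Suppose that $\mathbb E_{p=1}[m_{2^j}]<2^{-j/2}j^{-2}$ for all large $j$. Then this sum is finite, so under $p=1$ action 2 is almost surely used only finitely often. Consequently $\lim_tm_t>0$ almost surely, which contradicts $\mathbb E_{p=1}[m_{2^j}]\to0$. Hence, for infinitely many $T$,
$$\mathbb E_{p=1}[m_T]\ge T^{-1/2}(\log_2T)^{-2}.$$

Given the history at time $t$, either action is suboptimal with posterior probability at least $\min\{m_t,1-m_t\}$. Under the prior, $m_t$ is a martingale, so the expectation of this concave function is nonincreasing in $t$. Therefore
$$R(T,\mathrm{TSDE})\ge\frac T6\,\mathbb E\min\{m_T,1-m_T\}-2\ge\frac T{12}\,\mathbb E_{p=1}[m_T]-2 ,$$
which proves the claim. ∎
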